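\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm,mathtools}
\usepackage{enumitem,booktabs}
\usepackage[colorlinks=false,pdfborder={0 0 0}]{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\Sig}{\Sigma_2^{\mathrm{P}}}
\newcommand{\ER}{\exists\R}
\newcommand{\ERNP}{\exists\R^{\NP}}
\newcommand{\Inv}{\textnormal{(InvMIFP)}}
\newcommand{\Invo}{\textnormal{(InvMIFP$_{\text{opt}}$)}}
\newcommand{\Invp}{\textnormal{(InvMIFP$_{\text{pess}}$)}}
\newcommand{\DI}[1]{\textnormal{(DI$_{#1}$)}}
\newcommand{\st}{\text{s.t.}}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\pos}{pos}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
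\newtheorem{definition}{Definition}

\begin{document}

\title{On the decidability and complexity of\\
generalized inverse mixed-integer linear programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a mixed-integer linear program whose objective function and right-hand side depend affinely on a parameter. Can the parameter be chosen so that some optimal solution (optimistic scenario) or every optimal solution (pessimistic scenario) lies in a given polyhedron? Buchheim and Duer proved that this question is $\NP$-complete for linear programs and asked whether integer variables raise its complexity by one level of the polynomial hierarchy. This is the case for pure integer programs. For mixed-integer programs, we show that the question is undecidable, even for one fixed program that consists of independent blocks of two variables. For partial target solutions, the problem with $\ell$ unbounded integer variables is equivalent to solving Diophantine inequalities in $\ell$ unknowns. For polyhedral targets in the pessimistic scenario, two unbounded integer variables suffice for undecidability. In contrast, if the target is a single point, if the parameters are bounded, or if objective function and right-hand side vary independently, then the problem is complete for the existential theory of the reals with an $\NP$ oracle. These cases are $\NP$-complete for any fixed number of integer variables.
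\end{abstract}

\section{Introduction}\label{sec:intro}

In inverse optimization, one is given a \emph{forward problem} and some information about its optimal solution, and one looks for problem data that agree with this information. The information may be an observation, as when costs are estimated from past decisions, or a goal, as when a regulator tries to steer a company; see~\cite{Chan} for a survey. The forward problems in such applications often combine discrete decisions with continuous quantities. For example, Zhou et al.~\cite{Zhou} design renewable energy policies for a planner who solves a mixed-integer linear program (MILP). In settings of this kind, taxes and subsidies act on the objective function, while quotas act on the right-hand side.

Buchheim and Duer~\cite{BD} proposed a model that covers both types of intervention. Objective function and right-hand side are affine functions of a common parameter, and one asks whether the optimal solution can be moved into a given target set. For linear programs (LPs) and polyhedral target sets, they proved that this problem is $\NP$-complete. They concluded by asking what happens for harder forward problems and, in particular, whether integer variables just move their hardness results to the class~$\Sig$.

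Membership in $\Sig$ is what one would expect: guess a parameter and a solution, and let an $\NP$ oracle confirm optimality. However, this assumes that the parameter has a short description. Consider a company that may open a plant with fixed cost~$f$, unit margin~$u\ge0$, and capacity~$\theta$. Opening the plant is optimal exactly if $u\theta\ge f$. One binary and one continuous variable thus impose a nonlinear condition on the parameters. We determine how much complexity this effect creates.

\paragraph{Related literature.}
If a complete solution is given and only the objective function is adjustable, then the inverse problem is tractable for tractable forward problems~\cite{AO} and $\coNP$-complete for MILPs~\cite{BR}. For partially given solutions, Gr\"une et al.~\cite{Gruene} recently proved $\Sig$-completeness for a large class of $\NP$-hard combinatorial forward problems, again with adjustable objective function. Engelhardt et al.~\cite{Engelhardt} obtain $\Sig$-completeness for counterfactual explanations of integer programs.

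The closest upper bounds come from bilevel optimization. Jeroslow~\cite{Jeroslow85} showed that binary bilevel linear programming is $\Sig$-complete. Sugishita and Carvalho~\cite{SC} extended this to unbounded integer variables by means of test sets. Their result includes a pricing variant in which the leader affects both the objective function and the right-hand side of the follower, with all variables of both players being integer. They also prove $\NP$-completeness of integer bilevel linear programming for a fixed number of follower variables. Basu et al.~\cite{BRS} describe the feasible sets of mixed-integer bilevel programs with a fixed follower objective.

Other hardness results rely on nonlinear data or a variable matrix. Integer programming with quadratic constraints is undecidable~\cite{Jeroslow73}, polynomial bilevel programs can express all semialgebraic functions~\cite{Bolte}, and optimizing over a single parameter in the constraint matrix of an LP is $\NP$-complete~\cite{Boveroux}. In multiparametric programming, it is known that varying the objective function and the right-hand side of a MILP simultaneously leads to critical regions with quadratic boundaries; see, e.g.,~\cite{Oberdieck}. We are not aware of a published analysis of what this implies for decidability and complexity.

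\paragraph{Our contribution.}
We classify the problem of~\cite{BD} for mixed-integer forward problems. Unless stated otherwise, each result holds in both scenarios.

First, the problem is undecidable. This holds for one fixed MILP with a totally unimodular matrix, which is feasible and bounded for all parameters and splits into blocks of two variables. The only input is the prescribed value of one variable. More precisely, for partial target solutions, the problem with $\ell$ unbounded integer variables is equivalent to solving polynomial inequalities in $\ell$ integer unknowns. It is thus decidable for $\ell=1$ and undecidable for $\ell=9$. With a polyhedral target set, the pessimistic problem is undecidable already for $\ell=2$.

Second, undecidability needs three features at once: unbounded integer variables, unbounded costs of continuous variables, and a coupling between objective function and right-hand side. If one of them is missing, we call the instance \emph{tame}. For tame instances, the problem is complete for $\ERNP$, the existential theory of the reals with an $\NP$ oracle. Hardness holds for a single target solution, and also for the partial inverse problem in which all coefficients vary independently in intervals. These problems therefore belong to $\Sig$ if and only if $\ER\subseteq\Sig$.

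Third, we identify cases in which the expected answer is correct. The problem is $\Sig$-complete if the forward problem is a pure integer program, or if only the objective function or only the right-hand side is parametrized. Moreover, for tame instances with a fixed number of integer variables, it is $\NP$-complete, although all suitable parameters may be irrational. The $\NP$-membership theorem of~\cite{BD} is the case without integer variables.

\paragraph{Outline.}
Section~\ref{sec:prel} defines the problem and collects the basic tools. We then consider increasingly general target sets: single solutions in Section~\ref{sec:single}, partial solutions in Section~\ref{sec:partial}, and polyhedra in Section~\ref{sec:poly}. Section~\ref{sec:fixed} deals with a fixed number of integer variables, and Section~\ref{sec:concl} summarizes the results.

\section{Preliminaries}\label{sec:prel}

Let $\M\coloneqq\Z^p\times\R^{n-p}$. For a parameter $x\in\R^k$, the forward problem is
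\begin{equation}
\left.\begin{aligned}
\min_y\quad&(Cx+c)^\top y\\
\st\quad&Ay\le Bx+b,\ y\in\M\;,
\end{aligned}\qquad\right\}\tag{MILP$_x$}\label{p:milp}
\end{equation}
where all data are rational and, after scaling, $A\in\Z^{m\times n}$. We denote its set of optimal solutions by $\Opt(x)$. The \emph{Inverse Mixed-Integer Feasibility Problem} \Inv{} has an optimistic and a pessimistic version:
\begin{center}
\begin{tabular}{ll}
Given: & $A,B,b,C,c,p$, and rational polyhedra $X\subseteq\R^k$\\
& and $Y=\{y\in\R^n\mid Sy\le t\}$, described by inequalities.\\[0.5ex]
\Invo: & Is there an $x\in X$ with $\Opt(x)\cap Y\ne\emptyset$?\\[0.5ex]
\Invp: & Is there an $x\in X$ with $\emptyset\ne\Opt(x)\subseteq Y$?
\end{tabular}
\end{center}
For $p=0$, these are the problems of~\cite{BD}. We speak of a \emph{partial target solution} if $Y=\{y\mid y_F=\bar y\}$ for some $F\subseteq[n]\coloneqq\{1,\dots,n\}$.

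\paragraph{Notation.}
The subscripts $I$ and $R$ select the entries or columns that belong to integer and continuous variables, so that $Ay=A_Iy_I+A_Ry_R$. All norms are maximum norms. We write
\[
\gamma(x)\coloneqq Cx+c,\qquad s(x,y)\coloneqq Bx+b-Ay,
\]
and $Q\coloneqq\{(x,y)\in X\times Y\mid s(x,y)\ge0\}$. An integer variable is called \emph{unbounded} if it is unbounded on the polyhedron~$Q$.

\begin{definition}
An instance is \emph{tame} if at least one of the following holds:
\begin{itemize}[leftmargin=3em]
\item[(T1)] No integer variable is unbounded.
\item[(T2)] The vector $\gamma(x)_R$ is bounded on $Q$.
\item[(T3)] The parameter splits as $x=(x',x'')$ with $X=X'\times X''$, the objective function depends only on~$x'$, and the right-hand side only on~$x''$.
\end{itemize}
\end{definition}
\noindent For example, an instance is tame if $Y$ is a singleton, if all integer variables are binary, or if $X$ is bounded.

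\paragraph{Complexity classes.}
The class $\ER$ consists of all problems that reduce in polynomial time to deciding whether a system of polynomial equations and inequalities with integer coefficients has a real solution; see~\cite{SCM}. It contains $\NP$ and is contained in PSPACE~\cite{Canny}. A recent preprint places it in the counting hierarchy~\cite{OpenAI}, but it is not known to lie in the polynomial hierarchy. We say that a language $L$ belongs to $\ERNP$ if there are $L_1\in\ER$, $L_2\in\coNP$, and a polynomial $q$ with
\begin{equation}\label{eq:class}
w\in L\quad\Longleftrightarrow\quad\exists u\in\{0,1\}^{q(|w|)}\colon\ (w,u)\in L_1\cap L_2\;.
\end{equation}
This amounts to giving an $\ER$ verifier an $\NP$ oracle for binary queries: the string $u$ lists the queries, the answers, and certificates for the positive answers. The class contains $\ER$ and $\Sig$. As $\Sig$ is closed under intersections and polynomially bounded existential quantifiers, we have $\ERNP=\Sig$ if and only if $\ER\subseteq\Sig$.

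\paragraph{Optimality conditions.}
For an integer matrix $E$ with $N$ columns, let $\Delta(E)\coloneqq N!\,\max\{1,\max_{ij}|E_{ij}|\}^N$. By Cramer's rule, the cone $\{g\mid Eg\le0\}$ is generated by integer vectors of norm at most $\Delta(E)$, and for every real vector $f$, each minimal face of $\{u\mid Eu\le f\}$ contains a point of norm at most $N\Delta(E)\|f\|$; see~\cite{Schrijver}. The next two lemmas are versions of classical arguments of Cook et al.~\cite{CGST} and Meyer~\cite{Meyer}. We include the proofs because our right-hand sides and objective functions may be irrational.

For $a\in\Q^n$, we call $y$ \emph{$a$-optimal} for $x$ if it minimizes $a^\top y$ over $\Opt(x)$. A \emph{step} at a feasible solution $y$ is a vector $d\in\M$ with $Ad\le s(x,y)$. It is \emph{short} if $\|d\|\le\rho\coloneqq n\Delta(A)$, and \emph{$a$-improving} if the pair $(\gamma(x)^\top d,a^\top d)$ is lexicographically negative.

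\begin{lemma}\label{lem:steps}
Let $y$ be feasible for \eqref{p:milp}. Every step at $y$ is a finite sum of short steps at $y$. In particular, $y$ is $a$-optimal if and only if it has no short $a$-improving step.
\end{lemma}
\begin{proof}
For a step $d$, let $\mathcal K$ be the cone of all $g$ such that $(Ag)_j\ge0$ if $(Ad)_j\ge0$ and $(Ag)_j\le0$ otherwise. By Carath\'eodory's theorem, $d=\sum_{i=1}^n\lambda_ig^i$ with $\lambda\ge0$ and integer vectors $g^i\in\mathcal K$ of norm at most $\Delta(A)$. Split $d$ into $\lfloor\lambda_i\rfloor$ copies of each $g^i$ and a remainder. The remainder has norm at most $\rho$ and lies in $\M$, since it differs from $d$ by an integer vector. For each summand $d'$, both $d'$ and $d-d'$ belong to $\mathcal K$, so that $(Ad')_j\le\max\{0,(Ad)_j\}\le s(x,y)_j$ for all $j$. Finally, if $d$ is $a$-improving, then so is one of the summands.
\end{proof}

\begin{lemma}\label{lem:small}
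Let $E$ be an integer matrix with $N$ columns and $f$ a real vector. Let $\mathcal S$ be the set of solutions to $Eu\le f$ that are integer in some prescribed coordinates. Then every $u\in\mathcal S$ has the form $u=u^0+g$ with $u^0\in\mathcal S$, $\|u^0\|\le N\Delta(E)(1+\|f\|)$, $g\in\Z^N$, and $Eg\le0$.
\end{lemma}
\begin{proof}
Write $u=u'+\sum_{i=1}^N\lambda_ig^i$, where $Eu'\le f$, $\|u'\|\le N\Delta(E)\|f\|$, $\lambda\ge0$, and the $g^i$ are integer vectors with $Eg^i\le0$ and $\|g^i\|\le\Delta(E)$. Then choose $g\coloneqq\sum_i\lfloor\lambda_i\rfloor g^i$.
\end{proof}

Secondary objectives allow us to treat both scenarios together. In the optimistic scenario, set $r\coloneqq1$ and $a^1\coloneqq0$. In the pessimistic scenario, let $a^1,\dots,a^r$ be the rows of $-S$, where we may assume $r\ge1$. A \emph{witness} is a tuple $(x,y^1,\dots,y^r)\in X\times Y^r$ such that $y^h$ is $a^h$-optimal for $x$ for all $h\in[r]$.

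\begin{lemma}\label{lem:witness}
An instance of \Inv{} is a yes-instance if and only if it has a witness.
\end{lemma}
\begin{proof}
Only the pessimistic scenario needs a proof. Given a witness, every $y\in\Opt(x)$ satisfies $(Sy)_h\le(Sy^h)_h\le t_h$ for all $h$. Conversely, if $\emptyset\ne\Opt(x)\subseteq Y$, then each $a=a^h$ is bounded from below on $\Opt(x)$, and it remains to show that the infimum is attained. Write $y\in\Opt(x)$ as $y^0+g$ by Lemma~\ref{lem:small}. The points $y+ig$ are feasible for all integers $i\ge-1$. Hence $\gamma(x)^\top g=0$, all these points are optimal, and $a^\top g\ge0$. We may thus replace $y$ by $y^0$ and minimize over a compact subset of $\Opt(x)$.
\end{proof}

\paragraph{Product blocks.}
Our reductions build the forward problem as a \emph{direct sum} of blocks: the blocks share parameters but no variables, and their objective functions are added. A solution is (uniquely) optimal exactly if it is so in every block.

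Let $\theta_1,\dots,\theta_q$ be parameters restricted to $[0,1]$, and let $\gamma_0,\dots,\gamma_q$ be affine functions of the parameters. Using the inequalities of McCormick~\cite{McCormick}, we define the \emph{product block} for the inequality $\gamma_0+\sum_i\gamma_i\theta_i\ge0$ as
\begin{equation}\label{p:block}
\left.\begin{aligned}
\min_{\zeta,\omega}\quad&\gamma_0\zeta+\textstyle\sum_{i=1}^q\gamma_i\omega_i\\
\st\quad&0\le\omega_i\le\zeta,\quad\theta_i+\zeta-1\le\omega_i\le\theta_i\qquad\forall i\in[q]\\
&\zeta\in\{0,1\}\;.
\end{aligned}\qquad\right\}
\end{equation}
Its only feasible solutions are $(0,0)$ and $(1,\theta)$. Therefore, zero is optimal if and only if the inequality holds, and uniquely optimal if and only if it holds strictly. As an example, take $X=[0,1]$ and the two blocks for $x\cdot x\ge\frac12$ and $x\cdot x\le\frac12$. Then zero is optimal only for $x=1/\sqrt2$.

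\section{Target solution}\label{sec:single}

We start with the standard situation in inverse optimization, where the desired solution is known completely. By the universality theorem of Mn\"ev~\cite{Mnev} and Shor~\cite{Shor}, it is $\ER$-complete to decide whether a simple order type is realizable; see also~\cite{Matousek}. We use this result in the following form. For $\tau=(i,j,l)\in[N]^3$, let
\[
D_\tau(\alpha,\beta)\coloneqq(\alpha_l-\alpha_j)\beta_i+(\alpha_i-\alpha_l)\beta_j+(\alpha_j-\alpha_i)\beta_l
\]
be the orientation determinant of three of the points $(\alpha_1,\beta_1),\dots,(\alpha_N,\beta_N)$. Given $T\subseteq[N]^3$, the \emph{orientation problem} asks for $\alpha,\beta\in\R^N$ with $D_\tau(\alpha,\beta)>0$ for all $\tau\in T$. It is $\ER$-complete. By translating and scaling the points, one may require $\alpha,\beta\in[0,1]^N$.

\begin{theorem}[Singleton]\label{thm:single}
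Problem \Inv{} with a singleton target set is $\ERNP$-complete in both scenarios, even if $X$ is a unit cube, all variables are restricted to $[0,1]$, and \textnormal{(T3)} holds.
\end{theorem}
\begin{proof}
Membership is a special case of Theorem~\ref{thm:tame} below. For hardness, let $L$ be as in~\eqref{eq:class} and let $w$ be an input. Fix a polynomial reduction from $L_1$ to the orientation problem. By adding unconstrained points, we may assume that its outputs for all $(w,u^0)$, $u^0\in\{0,1\}^{q(|w|)}$, have the same number $N$ of points. Let $u$ consist of $u^0$ and one further bit $u_\tau$ for each $\tau\in[N]^3$. Consider the statement that $(w,u^0)\in L_2$ and that $\{\tau\mid u_\tau=1\}$ is the output of the reduction for $(w,u^0)$. This is a $\coNP$ predicate. By the Cook--Levin theorem, we can compute a CNF formula $\varphi(u,v)$ such that the statement holds if and only if $\varphi(u,\cdot)$ is unsatisfiable. Thus $w\in L$ if and only if there are a binary vector $u$ and $\alpha,\beta\in[0,1]^N$ such that
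\begin{equation}\label{eq:source}
\varphi(u,\cdot)\text{ is unsatisfiable}\quad\text{and}\quad D_\tau(\alpha,\beta)>0\text{ whenever }u_\tau=1\;.
\end{equation}

Let the parameter $(u,\alpha,\beta,\varepsilon)$ range over a unit cube, and let $Y=\{0\}$. The first block of the forward problem is
\begin{equation}\label{p:sat}
\left.\begin{aligned}
\min_{\sigma,v}\quad&-\sigma\\
\st\quad&\sigma\le2\,\varphi_j(u,v)&&\text{for all clauses }j\\
&v_i\le\sigma&&\text{for all }i\\
&\sigma,v\text{ binary}\;,
\end{aligned}\qquad\right\}
\end{equation}
where $\varphi_j$ is the sum of the literals in the $j$-th clause, with negations written as $1-u_i$ or $1-v_i$. The second block is
\[
\min\{-\zeta_0\mid\zeta_0\le1-\varepsilon,\ \zeta_0\in\{0,1\}\}\;.
\]
Here zero is uniquely optimal for $\varepsilon>0$ and not optimal for $\varepsilon=0$. Finally, for every $\tau=(i,j,l)$, we add the product block for $D_\tau(\alpha,\beta)-\varepsilon\ge0$ with $\theta=(\beta_i,\beta_j,\beta_l,\varepsilon)$, and we impose $\zeta_\tau\le2u_\tau$ on its binary variable. The vector $\alpha$ occurs only in the objective function, and $u,\beta,\varepsilon$ occur only in the right-hand side.

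If \eqref{eq:source} holds, choose $\varepsilon\in(0,1]$ smaller than all $D_\tau(\alpha,\beta)$ with $u_\tau=1$. Then zero is the unique optimal solution, so that we have a yes-instance in both scenarios.

Conversely, suppose that zero is optimal for some parameter. Then $\varepsilon>0$. Let $u'$ be the binary vector with $u'_i=1$ exactly if $u_i\ge\frac12$. Every literal that is true under $u'$ has value at least $\frac12$ at $u$. A satisfying assignment of $\varphi(u',\cdot)$ would hence give a feasible solution to~\eqref{p:sat} with $\sigma=1$, which is impossible. If $u'_\tau=1$, then $\zeta_\tau=1$ is permitted, so that $D_\tau(\alpha,\beta)\ge\varepsilon>0$. Thus $(u',\alpha,\beta)$ satisfies~\eqref{eq:source}.
\end{proof}

If we fix $u$ and omit the block~\eqref{p:sat}, we obtain $\ER$-hardness for forward problems in which every block has at most two feasible solutions. This part of the complexity is therefore unrelated to the difficulty of solving the forward problem. For partial target solutions, it does not depend on the affine parametrization either.

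\begin{corollary}[Independent intervals]\label{cor:interval}
Problem \Inv{} with a partial target solution is $\ERNP$-complete in both scenarios if all entries of the objective function and of the right-hand side vary independently in given bounded intervals, which may be single points.
\end{corollary}
\begin{proof}
Such instances are tame, so that membership follows from Theorem~\ref{thm:tame}. The forward problem constructed above has the form
\[
\min\{(C\alpha+c)^\top y\mid Ay\le Bx''+b,\ y\in\M\}\;,
\]
where $\alpha$ and $x''$ range over unit cubes. Introduce continuous variables $g$ and $\tilde x$, and minimize $\alpha^\top g+c^\top y$ subject to
\[
g=C^\top y,\qquad Ay-B\tilde x\le b,\qquad x^-\le\tilde x\le x^+,\qquad y\in\M\;.
\]
The parameters $\alpha,x^-,x^+$ range over unit cubes, and each of their entries determines a single coefficient. The target is $y=0$. If a solution with $y=0$ is optimal, then zero is optimal in the original problem for the parameter $(\alpha,\tilde x)$. Conversely, choosing $x^-=x^+=x''$ reproduces the original problem.
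\end{proof}

\section{Partial target solution}\label{sec:partial}

If the target leaves integer variables free, they can force parameters to be integer. We show that the resulting problem is equivalent to the following problem on \emph{Diophantine inequalities} in $\ell$ unknowns:
\begin{center}
\begin{tabular}{ll}
\DI{\ell}: & Given $P_1,\dots,P_q\in\Z[z_1,\dots,z_\ell]$, is there a $z\in\Z^\ell$\\
& with $P_j(z)>0$ for all $j\in[q]$?
\end{tabular}
\end{center}
On integer points, $P\ge0$ is equivalent to $P+1>0$, and $P=0$ is equivalent to $1-P^2>0$. In particular, \DI{\ell} contains Hilbert's tenth problem in $\ell$ nonnegative unknowns. We call a system \emph{normalized} if it contains the inequalities $z_i-1>0$ for all $i$. The substitutions $z_i\mapsto\pm(z_i-2)$ reduce any system to $2^\ell$ normalized ones.

Product blocks have two limitations: one factor must lie in $[0,1]$, and in the pessimistic scenario they only yield strict inequalities. We deal with the first by multiplying with reciprocals, and with the second by computing upper and lower bounds instead of exact values.

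\begin{lemma}\label{lem:core}
From a normalized system $P_1,\dots,P_q$, one can compute a parameter polyhedron and a direct sum of product blocks with two variables each, whose parameters include vectors $x^-,x^+\in\R^\ell$, such that the following holds:
\begin{itemize}
\item[(i)] If zero is optimal for an admissible parameter, then every $z\in\R^\ell$ with $x^-\le z\le x^+$ solves the system.
\item[(ii)] If $z\in\Z^\ell$ solves the system and $\eta\ge0$ is small enough, then zero is uniquely optimal for an admissible parameter with $x_i^\pm=z_i\pm\eta$ for all $i$.
\end{itemize}
The blocks depend only on $\ell$ and on an upper bound $D$ on the degrees.
\end{lemma}
\begin{proof}
Write $P_j=\sum_\nu P_{j,\nu}z^\nu$ with $\nu\in\{0,\dots,D\}^\ell$. The further parameters are $\theta_i^-,\theta_i^+\in[0,1]$ for $i\in[\ell]$ and $L_\nu,U_\nu\ge0$ for all $\nu$. They are subject to the linear constraints $L_0=U_0=1$ and
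\begin{equation}\label{eq:lin}
\sum_{\nu\colon P_{j,\nu}>0}P_{j,\nu}L_\nu+\sum_{\nu\colon P_{j,\nu}<0}P_{j,\nu}U_\nu\ \ge\ \tfrac12\qquad\forall j\in[q]\;.
\end{equation}
For all $i$ and all $\nu$ with $\nu_i\ge1$, we use product blocks for
\begin{equation}\label{eq:prod}
x_i^+\theta_i^+\le1,\qquad U_\nu\theta_i^+\ge U_{\nu-\e_i},\qquad x_i^-\theta_i^-\ge1,\qquad L_\nu\theta_i^-\le L_{\nu-\e_i}\;.
\end{equation}

In the situation of (i), the inequalities~\eqref{eq:prod} hold. Hence $z_i\theta_i^+\le1\le z_i\theta_i^-$, so that $z_i>0$ and
\[
U_\nu\ge z_i\theta_i^+U_\nu\ge z_iU_{\nu-\e_i},\qquad L_\nu\le z_i\theta_i^-L_\nu\le z_iL_{\nu-\e_i}\;.
\]
By induction, $L_\nu\le z^\nu\le U_\nu$ for all $\nu$. Now \eqref{eq:lin} yields $P_j(z)\ge\frac12$.

For (ii), note that $z_i\ge2$ and $P_j(z)\ge1$. With $|\nu|\coloneqq\sum_i\nu_i$ and $0<\varepsilon<\frac12$, set
\[
\theta_i^\pm\coloneqq\frac{1\mp\varepsilon}{z_i},\qquad U_\nu\coloneqq\frac{z^\nu}{(1-2\varepsilon)^{|\nu|}},\qquad L_\nu\coloneqq\frac{z^\nu}{(1+2\varepsilon)^{|\nu|}}\;.
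\]
Then $\theta_i^\pm\in[0,1]$, and \eqref{eq:lin} holds if $\varepsilon$ is small enough. All inequalities in~\eqref{eq:prod} are strict for $x^\pm=z$, and they remain strict for small $\eta$.
\end{proof}

\begin{theorem}[Number of unbounded variables]\label{thm:equiv}
For every $\ell\ge1$, the following problems are Turing equivalent:
\begin{itemize}
\item[(i)] \DI{\ell};
\item[(ii)] \Inv, in either scenario, with a partial target solution and at most $\ell$ unbounded integer variables;
\item[(iii)] \Invo{} with at most $\ell$ unbounded integer variables.
\end{itemize}
\end{theorem}
\begin{proof}
To reduce (i) to (ii), and hence to (iii), apply Lemma~\ref{lem:core} to a normalized system. Add the parameter constraints $x^-=x^+\ge0$ and, for each $i\in[\ell]$, the block
\begin{equation}\label{p:round}
\min\{f_i\mid y_i+f_i=x_i^+,\ y_i\ge0,\ f_i\ge0,\ y_i\in\Z\}\;.
\end{equation}
Its unique optimal solution has $y_i=\lfloor x_i^+\rfloor$. The target fixes all variables except $y_1,\dots,y_\ell$ to zero. If some optimal solution lies in the target set, then $(y_1,\dots,y_\ell)=x^-=x^+$ is an integer solution to the system by Lemma~\ref{lem:core}(i). Conversely, for any integer solution $z$, Lemma~\ref{lem:core}(ii) with $\eta=0$ yields a parameter whose unique optimal solution lies in the target set and has $y_i=z_i$ for all $i\in[\ell]$.

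For the other direction, we compute bounds on the integer variables that are bounded on $Q$ and enumerate their values. By Lemma~\ref{lem:steps}, a feasible solution $y$ is optimal if and only if
\begin{equation}\label{eq:fo}
Ad\le s(x,y)\ \Longrightarrow\ \gamma(x)^\top d\ge0\qquad\text{for all }d\in\M\text{ with }\|d\|\le\rho\;.
\end{equation}
In the pessimistic scenario with $Y=\{y\mid y_F=\bar y\}$, we require in addition that every short step with $\gamma(x)^\top d=0$ has $d_F=0$. For $y\in\Opt(x)\cap Y$, this is equivalent to $\Opt(x)\subseteq Y$. Indeed, a step to another optimal solution is a sum of short steps whose costs are nonnegative and add up to zero.

As $d_I$ takes only finitely many values, these conditions are first-order formulas over the ordered field $\R$. Add the condition $(x,y)\in Q$, and quantify $x$ and $y_R$ existentially. Quantifier elimination~\cite{BPR} computes an equivalent disjunction of systems of polynomial equations and inequalities in the unbounded integer variables. Each of these systems can be written as an instance of~\DI{\ell}.
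\end{proof}

Problem \DI{1} is decidable, since the real roots of a nonzero univariate polynomial are effectively bounded. On the other hand, by the nine unknowns theorem of Matiyasevich, published by Jones~\cite{Jones}, for every recursively enumerable set $W$ of positive integers there is an integer polynomial $P$ such that, for all positive integers~$w$,
\begin{equation}\label{eq:nine}
w\in W\quad\Longleftrightarrow\quad\exists z\in\Z_{\ge0}^9\colon\ P(w,z)=0\;.
\end{equation}

\begin{theorem}[Fixed forward problem]\label{thm:undec}
There are a fixed program \eqref{p:milp} and a fixed polyhedron $X$ such that \Inv{} is undecidable in both scenarios for the target sets
\[
Y_w=\{(w+2,0,\dots,0)\}\times\R^9,\qquad w=1,2,\dots,
\]
where the variables are suitably ordered. The matrix $A$ is totally unimodular, the program is a direct sum of blocks with one integer and one continuous variable, and its feasible set is non-empty and bounded for every $x\in X$.
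\end{theorem}
\begin{proof}
Let $W$ be recursively enumerable but undecidable, and let $P$ satisfy~\eqref{eq:nine}. Apply the first construction in the proof of Theorem~\ref{thm:equiv} to the system
\[
1-P(z_0-2,z_1-2,\dots,z_9-2)^2>0,\qquad z_i-1>0\quad(i=0,\dots,9)\;,
\]
and let the target additionally fix $y_0=w+2$. By that proof, we obtain a yes-instance exactly if the system has an integer solution with $z_0=w+2$, that is, if $w\in W$. The remaining claims can be read off from~\eqref{p:block} and~\eqref{p:round}. In particular, the rows of each block are, up to sign, unit vectors and copies of one vector $(1,\pm1)$.
\end{proof}

After adding slack variables, the program of Theorem~\ref{thm:undec} is in standard form and the number of free target variables is still constant. For LPs, this case is solvable in polynomial time~\cite{BD}. The theorem also shows that no computable function of the input bounds the norm of a smallest suitable parameter, since imposing such a bound would make the instance tame and hence decidable. In terms of bilevel optimization, feasibility is undecidable for a continuous leader who sets prices and capacities for a mixed-integer follower, even though all constraints on both levels are linear.

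\section{Polyhedral target set}\label{sec:poly}

Theorem~\ref{thm:equiv} does not cover general target polyhedra in the pessimistic scenario. Here, each inequality of $Y$ may be tested at a different optimal solution. We exploit this to store arbitrarily many integers in the edges of a single polygon.

\begin{theorem}[Pessimistic scenario, two variables]\label{thm:two}
Problem \Invp{} is undecidable even for a fixed target polyhedron and a fixed forward problem in which all but two of the integer variables are binary.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:core} to a normalized system in $\ell$ unknowns. For a vector $u=(u_0,\dots,u_{\ell+1})$, write $(\partial u)_i\coloneqq u_{i-1}-2u_i+u_{i+1}$ for $i\in[\ell]$. Add parameters $u$ and $\eta$ subject to
\[
0\le\eta\le1,\qquad(\partial u)_i\ge2,\qquad x_i^\pm=(\partial u)_i\pm2\eta\qquad\forall i\in[\ell]\;.
\]
Moreover, add one block with objective function zero, integer variables $y_1,y_2$, continuous variables $f_0,\dots,f_{\ell+1}$, and constraints
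\begin{equation}\label{p:polygon}
y_1+iy_2+f_i=u_i,\qquad f_i\ge\eta-1\qquad\forall i=0,\dots,\ell+1\;.
\end{equation}
The target requires $f\ge0$ and fixes the variables of all product blocks to zero. With $\hat u_i\coloneqq\lfloor u_i+1-\eta\rfloor$, an integer pair $(y_1,y_2)$ extends to a solution of~\eqref{p:polygon} if and only if $y_1+iy_2\le\hat u_i$ for all $i$. Such pairs always exist, and all of them are optimal for this block.

Let $z$ be an integer solution to the system. Choose an integer vector $u$ with $\partial u=z$ and a small $\eta>0$. Then $\hat u=u$, so that all solutions of~\eqref{p:polygon} satisfy $f\ge0$. By Lemma~\ref{lem:core}(ii), we have a yes-instance.

Conversely, consider a parameter for which all optimal solutions lie in the target set, and let $z\coloneqq\partial\hat u\in\Z^\ell$. From $u_i-\eta<\hat u_i\le u_i+1-\eta$, we obtain $z_i>(\partial u)_i-2\ge0$. Hence $\hat u$ is a convex sequence. For any $i\in\{0,\dots,\ell\}$, the line through $(i,\hat u_i)$ and $(i+1,\hat u_{i+1})$ thus lies weakly below all points $(j,\hat u_j)$. Its intercept $y_1$ and its slope $y_2$ are integers. Consequently, for every $i\in\{0,\dots,\ell+1\}$, some solution of~\eqref{p:polygon} has $y_1+iy_2=\hat u_i$, and the target condition gives $u_i-\hat u_i=f_i\ge0$. It follows that $u_i-\eta<\hat u_i\le u_i$ for all $i$, and therefore $x^-\le z\le x^+$. By Lemma~\ref{lem:core}(i), the vector $z$ solves the system.

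Finally, use the normalized systems in nine unknowns that arise from~\eqref{eq:nine} for $w=1,2,\dots$ and an undecidable set $W$. Their degrees are bounded, so that only $X$ depends on $w$.
\end{proof}

\begin{remark}[One variable]\label{rem:one}
With one unbounded integer variable, the optimistic problem is decidable by Theorem~\ref{thm:equiv}, whereas the pessimistic problem is at least as hard as \DI{2}. To see this, replace \eqref{p:polygon} by $y+f_1=u_1$, $-y+f_2=u_2$, and $f_1,f_2\ge\eta-1$, with $u_i\ge2$ and $x_i^\pm=u_i\pm\eta$. The extreme values of $y$ are $\hat u_1$ and $-\hat u_2$, and the same argument applies with $z=\hat u$.
\end{remark}

We now turn to upper bounds. The difficulty is that optimality consists of exponentially many conditions on a real vector, which cannot be passed to an $\NP$ oracle. We will pass a rational cone containing this vector instead. Locating a real point in an exponentially large hyperplane arrangement is a known device in algebraic complexity theory; see Fournier and Koiran~\cite{FK}. Let $\pos(\xi^1,\dots,\xi^q)$ denote the set of linear combinations of $\xi^1,\dots,\xi^q$ with strictly positive coefficients.

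\begin{lemma}\label{lem:cone}
Let $K\ge1$, and let $H$ be the set of linear forms on $\R^N$ with integer coefficients in $[-K,K]$. For every $\xi\in\R^N\setminus\{0\}$, there are $q\le N$ integer vectors $\xi^1,\dots,\xi^q$ of norm at most $N!\,K^N$ such that $\xi\in\pos(\xi^1,\dots,\xi^q)$ and no $h\in H$ is positive on one of these vectors and negative on another. In particular, each $h\in H$ has constant sign on $\pos(\xi^1,\dots,\xi^q)$.
\end{lemma}
\begin{proof}
Consider the cone defined by $h\ge0$ for all $h\in H$ with $h(\xi)\ge0$. It contains $\xi$ and lies in an orthant. Since $H=-H$, no form in $H$ takes both signs on it. Its extreme rays have integer generators of norm at most $N!\,K^N$, and $\xi$ is a positive combination of at most $N$ of them.
\end{proof}

\begin{theorem}[Tame instances]\label{thm:tame}
For tame instances, \Inv{} belongs to $\ERNP$ in both scenarios. Moreover, every tame yes-instance has a witness in which $y^1_I,\dots,y^r_I$ have polynomial encoding length.
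\end{theorem}
\begin{proof}
We have to decide whether a witness exists. Replace the forward problem by the direct sum of $r$ copies, $Y$ by $Y^r$, and the secondary objectives by $a=(a^1,\dots,a^r)$. This preserves each of (T1)--(T3). The task is now to find $(x,y)\in Q$ such that $y$ is $a$-optimal for~$x$.

We first linearize the optimality conditions. Choose an integer $\Lambda$ of polynomial encoding length with $\|Ad\|\le\Lambda$ for all $\|d\|\le\rho$, and define the truncated slacks $\tilde s_j\coloneqq\min\{s(x,y)_j,\Lambda\}$. The short steps with integer part $\delta$ are the vectors $(\delta,w)$ with
\begin{equation}\label{eq:fibre}
A_Rw\le\tilde s-A_I\delta,\qquad-\rho\le w_i\le\rho\quad\forall i\in[n-p]\;.
\end{equation}
A \emph{pattern} $\pi$ consists of a vector $\delta\in\Z^p$ with $\|\delta\|\le\rho$ and $n-p$ linearly independent rows of~\eqref{eq:fibre}. Setting these rows to equality defines an affine map $d_\pi(\tilde s)=(\delta,w_\pi(\tilde s))$ of polynomial encoding length. A lexicographic minimum over a polytope is attained at a vertex. By Lemma~\ref{lem:steps}, a feasible $y$ thus fails to be $a$-optimal if and only if some pattern satisfies
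\begin{equation}\label{eq:refute}
Ad_\pi(\tilde s)\le\tilde s\qquad\text{and}\qquad\big(\gamma(x)^\top d_\pi(\tilde s),\ a^\top d_\pi(\tilde s)\big)<_{\rm lex}0\;.
\end{equation}
For a given $\pi$, this is a condition on the signs of linear forms in the vector
\[
\xi(x,y)\coloneqq\big(1,\ \gamma(x),\ \tilde s,\ \gamma(x)_R\,\tilde s^\top\big)\in\R^N\;.
\]
After scaling, these forms have integer coefficients whose encoding length is polynomially bounded, uniformly in $\pi$. We call an arbitrary vector in $\R^N$ \emph{refuted} if it satisfies this sign condition for some~$\pi$.

The certificate consists of a set $J\subseteq[m]$ and integer vectors $\xi^1,\dots,\xi^q$ of polynomial encoding length, with $q\le N$. It is subject to two tests. The first test requires that $\pos(\xi^1,\dots,\xi^q)$ contains no refuted vector. This is a $\coNP$ condition: once $\pi$ is guessed, a refuted vector can be found by linear programming. The second test requires that the following system in $x,y,\tilde s,Z,\lambda,\varepsilon$ is solvable:
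\begin{subequations}\label{eq:system}
\begin{align}
&(x,y)\in Q,\quad y\in\M\\
&\tilde s_j=\Lambda\le s(x,y)_j&&\forall j\in J\\
&\tilde s_j=s(x,y)_j\le\Lambda&&\forall j\notin J\\
&(1,\gamma(x),\tilde s,Z)=\textstyle\sum_{l=1}^q\lambda_l\xi^l\\
&0<\varepsilon\le1,\quad\lambda_l\ge\varepsilon&&\forall l\in[q]\\
&Z=\gamma(x)_R\,\tilde s^\top\;.\label{eq:quad}
\end{align}
\end{subequations}
If the first test is passed, then every solution to~\eqref{eq:system} yields a witness, because $\xi(x,y)$ is not refuted. Conversely, given a witness, Lemma~\ref{lem:cone} applied to $\xi(x,y)$ yields a certificate that passes the first test and for which the witness extends to a solution to~\eqref{eq:system}.

So far, we have not used tameness. We claim that if \eqref{eq:system} is solvable for a tame instance, then it has a solution in which $\|y_I\|$ is at most exponential in a polynomial of the input size. Under (T1), this holds for every solution, as $Q$ is a rational polyhedron. Under (T2), take any solution and fix the values of $\gamma(x)_R$, $\tilde s$, $Z$, and $\varepsilon$. All these values are exponentially bounded, and \eqref{eq:quad} is satisfied. What remains is a mixed-integer linear system in $(x,y,\lambda)$ with a rational matrix of polynomial encoding length and an exponentially bounded real right-hand side. The claim follows from Lemma~\ref{lem:small}. Under (T3), fix everything except $x''$ and $y$. The only constraints that involve these variables are $x''\in X''$, $y\in Y\cap\M$, and the conditions on $s(x,y)$. Their right-hand sides are exponentially bounded because $0\le\tilde s_j\le\Lambda$, so that Lemma~\ref{lem:small} applies again.

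We can therefore add $y_I$ to the certificate. The second test then becomes an $\ER$ condition, and we arrive at the form~\eqref{eq:class}.
\end{proof}

Equation~\eqref{eq:quad} is the only nonlinear part of the verification. Whenever one of its factors is constant, we obtain the complexity suggested in~\cite{BD}. For pure integer programs with integer parameters in the optimistic scenario, the following result is essentially due to Sugishita and Carvalho~\cite{SC}. The hardness reductions are variants of those in~\cite{Jeroslow85,SC}; see also~\cite{Gruene}.

\begin{theorem}[Second level]\label{thm:sigma}
Problem \Inv{} belongs to $\Sig$ in both scenarios if $B=0$ or if $\gamma(x)_R$ does not depend on $x$. The latter includes the cases $C=0$ and $p=n$. For pure binary forward problems, it is $\Sig$-hard if $C=0$ and $Y$ is a singleton, and also if $Y$ fixes a single variable and either $C=0$ or $B=0$.
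\end{theorem}
\begin{proof}
We continue the previous proof. If $\gamma(x)_R$ is constant, then (T2) holds, and \eqref{eq:system} is a linear system once $y_I$ is given.

If $B=0$, then (T3) holds, so that a yes-instance has a witness $(x,y)$ with $y_I$ of polynomial encoding length. Consider the feasible points $y'\in Y$ with $y'_I=y_I$ at which all constraints of $Ay\le b$ that are active at $y$ are active as well. They form a non-empty rational polyhedron, which contains a point $y'$ of polynomial encoding length. As $y+\eta(y-y')$ is feasible for small $\eta>0$, the point $y'$ is also $a$-optimal. We may thus add all of $y'$ to the certificate. Then $\tilde s$ is constant and \eqref{eq:system} is again linear. In both cases, the second test takes polynomial time.

Given a CNF formula $\varphi(u,v)$, it is $\Sig$-hard to decide whether $\varphi(u,\cdot)$ is unsatisfiable for some binary $u$. For $C=0$, use the block~\eqref{p:sat} with $Y=\{0\}$ or $Y=\{\sigma=0\}$, and argue as in Theorem~\ref{thm:single}. For $B=0$, turn $u$ into binary variables of~\eqref{p:sat}, minimize $x^\top u-\sigma$ with $x_i\in[-2,2]$, and let $Y=\{\sigma=0\}$. If a solution with $\sigma=0$ is optimal, then $\varphi(u,\cdot)$ is unsatisfiable for its part $u$. Conversely, if $\varphi(u^*,\cdot)$ is unsatisfiable, then for $x_i=2-4u_i^*$ the unique optimal solution has $u=u^*$ and $\sigma=0$.
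\end{proof}

\section{Fixed number of integer variables}\label{sec:fixed}

By Theorem~\ref{thm:undec}, fixing $p$ does not make the problem decidable. For tame instances, however, it removes both the $\NP$ oracle and the $\ER$-hardness. The reason is that a constant number of quadratic equations then suffices to certify optimality.

We use three known results. By Doignon's theorem~\cite{Doignon}, a finite family of convex sets in $\R^p$ without a common integer point has a subfamily of at most $2^p$ sets with the same property. By Lenstra's theorem~\cite{Lenstra}, integer programs in fixed dimension are solvable in polynomial time. Finally, given a fixed number of rational quadratic equations in any number of variables, the algorithm of Grigoriev and Pasechnik~\cite{GP} computes in polynomial time a set of points that meets every connected component of their real solution set. The points are given by real univariate representations, so that rational linear inequalities can be checked at them in polynomial time~\cite{BPR}.

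\begin{lemma}\label{lem:fewquad}
The real solvability of a rational system consisting of weak and strict linear inequalities and a fixed number of quadratic equations belongs to $\NP$.
\end{lemma}
\begin{proof}
Replace each strict inequality $h>0$ by $h\ge\varepsilon$, and add $\varepsilon\ge0$ and $\varepsilon\varepsilon'=1$ with two new variables. We then have to certify that a polyhedron meets the solution set $V$ of a fixed number of quadratic equations. Let $\mathcal F$ be a face of smallest dimension that meets $V$, and consider a connected component of $V\cap\operatorname{aff}\mathcal F$ that meets $\mathcal F$. This component avoids the relative boundary of $\mathcal F$ and is therefore contained in $\mathcal F$. The certificate is the set of inequalities active on $\mathcal F$. The verifier parametrizes $\operatorname{aff}\mathcal F$, runs the algorithm of~\cite{GP}, and accepts if one of the resulting points satisfies all linear inequalities.
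\end{proof}

\begin{theorem}[Tame instances, fixed $p$]\label{thm:fixed}
For every fixed $p$, problem \Inv{} restricted to tame instances is $\NP$-complete in both scenarios.
\end{theorem}
\begin{proof}
Hardness holds for $p=0$ and a singleton target~\cite{BD}, and we can add integer variables fixed to zero. For membership, we guess the integer parts $y^1_I,\dots,y^r_I$ of a witness, using Theorem~\ref{thm:tame}. Let $K\coloneqq\rho+\max_h\|y^h_I\|$ and $\mathcal Z\coloneqq\Z^p\cap[-K,K]^p$. By Lemma~\ref{lem:steps}, it suffices to compare each $y^h$ with the feasible solutions whose integer part lies in $\mathcal Z$. Denote the set of these solutions by $\mathcal S(x)$. In three steps, we build a system whose variables include $x\in X$, the vectors $y^h_R$, and the optimal value~$v$.

\emph{Step 1: certifying $\gamma(x)^\top y\ge v$ on $\mathcal S(x)$.}
A \emph{cut} is a pair $(\mu,\kappa)\in\R^m_{\ge0}\times\{0,1\}$ with $A_R^\top\mu+\kappa\gamma(x)_R=0$. It defines the affine function
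\[
g(z)\coloneqq\kappa\big(\gamma(x)_I^\top z-v\big)-\mu^\top(Bx+b-A_Iz)
\]
on $\R^p$, and every $y$ satisfies
\begin{equation}\label{eq:cut}
\kappa\big(\gamma(x)^\top y-v\big)=g(y_I)+\mu^\top s(x,y)\;.
\end{equation}
The cut \emph{covers} $z$ if either $\kappa=1$ and $g(z)\ge0$, or $\kappa=0$ and $g(z)>0$. In this case, \eqref{eq:cut} shows that no feasible solution with integer part $z$ has value less than $v$. Conversely, if there is no such solution, then LP duality or Farkas' lemma provides a cut covering $z$. The points of $[-K,K]^p$ that a given cut does not cover form a convex set. By Doignon's theorem, the bound therefore holds on $\mathcal S(x)$ if and only if there are cuts $(\mu^j,\kappa_j)$, $j\in[2^p]$, that together cover $\mathcal Z$.

Let $\xi$ consist of a leading entry $1$ and the coefficients of the corresponding functions $g_j$. Each value $g_j(z)$ with $z\in\mathcal Z$ is a linear form in $\xi$ with integer coefficients in $[-K,K]$. We guess the bits $\kappa_j$ and vectors $\xi^1,\dots,\xi^q$ as in Lemma~\ref{lem:cone}. Let $g_j^l$ be the affine functions encoded by $\xi^l$, and let $\bar g_j\coloneqq\sum_lg_j^l$. The verifier checks that there are no $j,l,l'$ and $z\in\mathcal Z$ with $g_j^l(z)<0<g_j^{l'}(z)$, and that every $z\in\mathcal Z$ satisfies the covering condition for some pair $(\bar g_j,\kappa_j)$. This requires polynomially many integer programs in dimension~$p$. We add the variables $\mu^j$ and $\lambda$ to the system, together with the constraints
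\[
\mu^j\ge0,\qquad A_R^\top\mu^j+\kappa_j\gamma(x)_R=0,\qquad\xi=\textstyle\sum_l\lambda_l\xi^l,\qquad\lambda>0\;.
\]
In every solution, $g_j$ and $\bar g_j$ have the same signs on $\mathcal Z$, so that the cuts cover $\mathcal Z$. Only the constant terms of the functions $g_j$ are nonlinear in the variables. We have thus used at most $2^p$ quadratic equations.

\emph{Step 2: describing the optimal solutions.}
We guess the support $N_j$ of each $\mu^j$ and enforce it by linear equations and strict inequalities. For $\kappa_j=1$, let
\[
\mathcal S_j(x)\coloneqq\{y\in\mathcal S(x)\mid\bar g_j(y_I)=0,\ s(x,y)_i=0\ \ \forall i\in N_j\}\;.
\]
By~\eqref{eq:cut}, all elements of $\mathcal S_j(x)$ have value $v$. Conversely, let $y\in\mathcal S(x)$ have value $v$, and let cut $j$ cover $y_I$. Then \eqref{eq:cut} implies $\kappa_j=1$, $g_j(y_I)=0$, and $(\mu^j)^\top s(x,y)=0$, that is, $y\in\mathcal S_j(x)$. Hence the union of the sets $\mathcal S_j(x)$ consists exactly of the elements of $\mathcal S(x)$ with value $v$. For each $h$, we guess an index $j$ with $\kappa_j=1$ and add the linear constraints $y^h\in Y\cap\mathcal S_j(x)$.

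\emph{Step 3: the secondary objectives.}
It remains to certify $(a^h)^\top y\ge(a^h)^\top y^h$ on $\mathcal S_j(x)$ for all $h$ and all $j$ with $\kappa_j=1$. Apart from $y_I\in\mathcal Z$, the set $\mathcal S_j(x)$ is defined by linear constraints with a known rational matrix and a right-hand side that is affine in $x$. We can thus apply Step~1 with the objective $a^h$ and the value $(a^h)^\top y^h$. Since $a^h$ is a known rational vector, the multipliers can now be chosen as vertices (for $\kappa=1$) or generators of extreme rays (for $\kappa=0$) of known rational polyhedra. They have polynomial encoding length, and we include them in the certificate. All constraints added in this step are therefore linear.

Altogether, a witness exists if and only if some guess passes the checks and leads to a solvable system. The system has polynomial size and at most $2^p$ quadratic equations, so that Lemma~\ref{lem:fewquad} completes the proof.
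\end{proof}

\section{Conclusion}\label{sec:concl}

We have determined how integer variables change the generalized inverse feasibility problem; see Table~\ref{tab:overview}. For pure integer programs, the hardness results of~\cite{BD} for a target solution and for a single target variable move up by exactly one level of the polynomial hierarchy. For mixed-integer programs, comparing two integer decisions can multiply a cost by a capacity. This yields $\ERNP$-completeness for tame instances and undecidability in general.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lllll@{}}
\textbf{Restriction}&\textbf{Target set}&\textbf{Scen.}&\textbf{Result}&\textbf{Ref.}\\\toprule
none&singleton&both&$\ERNP$-complete&Th.~\ref{thm:single}\\
tame&polyhedron&both&$\ERNP$-complete&Th.~\ref{thm:single}, \ref{thm:tame}\\
$p=n$, $B=0$, or $C=0$&polyhedron&both&$\Sig$-complete&Th.~\ref{thm:sigma}\\
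tame, $p$ fixed&polyhedron&both&$\NP$-complete&Th.~\ref{thm:fixed}\\\midrule
$\ell$ fixed&partial&both&equiv.\ to \DI{\ell}&Th.~\ref{thm:equiv}\\
$\ell$ fixed&polyhedron&opt.&equiv.\ to \DI{\ell}&Th.~\ref{thm:equiv}\\
$\ell=9$, $n$ fixed&partial&both&undecidable&Th.~\ref{thm:undec}\\
$\ell=2$, $n$ fixed&polyhedron&pess.&undecidable&Th.~\ref{thm:two}\\\bottomrule
\end{tabular}
\caption{Results for \Inv. Here $p$ is the number of integer variables and $\ell$ bounds the number of unbounded ones. In the last two rows, $n$ is a sufficiently large constant.}
\label{tab:overview}
\end{table}

Two cases are not settled by our results. The first is the optimistic problem with two to eight unbounded integer variables. By Theorem~\ref{thm:equiv}, this is a purely number-theoretic question, and any progress on Diophantine inequalities in few unknowns transfers in both directions. The second is the pessimistic problem with one unbounded integer variable and a polyhedral target set. By Remark~\ref{rem:one}, an algorithm for it would decide the solvability of all Diophantine equations in two unknowns. It would also be interesting to find the smallest total number of integer variables, including the binary ones, for which the problem is undecidable.

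\end{document}
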